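\documentclass{article}
\usepackage{amsmath,amsthm,amsfonts}
\usepackage{natbib}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\title{Departure Time Choice with Asymmetric Adjustment:\\ Global Convergence for Heterogeneous Travelers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bar-Gera, Boyles and Ravner proved that, with the rush hour held in its equilibrium position, no discrete-day process that preserves departure order and follows local cost pressure converges to the bottleneck equilibrium. We let the rush hour move and treat days as continuous, and find a process of this kind that converges globally. Each traveler postpones departure at a rate linear in her own pressure, and advances it at a small quadratic rate. We assume a common preferred arrival time and bounded earliness and lateness penalties. After $k$ days the distance from the limit is $O(1/k)$, uniformly in the number $N$ of travelers. For monotonically related penalties and sorted travelers, the limit is an equilibrium up to $O(1/N)$. For an arbitrary joint distribution of penalties and an arbitrary initial order, we add increasingly rare best-response revisions. The expected average excess cost and the expected error in the queueing profile then tend to zero, up to $O(N^{-1/4})$. In contrast, if responses are smooth with positive slope at zero pressure, then in large generic populations almost no trajectory converges to the rest state.
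\end{abstract}

\section{Introduction}

Morning congestion looks much the same from one day to the next, but the equilibrium of the bottleneck model of \citet{vickrey69} is unstable under most learning processes that have been tried. \citet{bbr26} asked whether traveler heterogeneity removes this discrepancy. They considered travelers whose earliness penalties increase, and whose lateness penalties decrease, with a single index. They then studied \emph{ordered local pressure-related} (OLP) dynamics, in which travelers keep their order and each moves in the direction in which her own cost slopes downward. Their answer was negative: no OLP map converges, even locally. They left open whether any plausible behavior leads to equilibrium, and what happens when the two penalties have a general joint distribution.

Their theorem concerns discrete days and queues whose support is the equilibrium rush hour. We take days to be continuous and let the first traveler respond to pressure like everyone else. This freedom does not by itself produce stability. A disturbance travels to the front of the queue, shifts every arrival time, and so creates a new disturbance at the preferred arrival time. What decides the outcome is the \emph{shape} of the response to pressure.

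We obtain three results. All assume a common preferred arrival time, piecewise linear schedule costs, and penalties in a fixed compact range.
\begin{itemize}
\item Suppose that travelers postpone at a rate linear in the pressure, and advance at a sufficiently small quadratic rate. Then every trajectory converges, with error $O(1/k)$ on day $k$ uniformly in the population size (Theorem~\ref{thm:main}). For a sorted monotone population the limit is an equilibrium up to $O(1/N)$. For Lipschitz data the result passes to the continuum model of \citet{bbr26}, where the limit is their exact equilibrium (Theorem~\ref{thm:continuum}).
\item Suppose instead that responses are continuously differentiable near zero pressure, with slopes in a fixed positive range. In every large generic population the rest state is then exponentially unstable, and almost no trajectory converges to it (Theorem~\ref{thm:smooth}).
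\item For \emph{any} joint distribution of the two penalties and any initial order, supplement the first rule by increasingly rare review days, on which a shrinking random fraction of travelers jump to a best response. This process converges to equilibrium in expectation, up to an error $O(N^{-1/4})$ (Theorem~\ref{thm:general}).
\end{itemize}
The convergent rule has no memory and uses no tolls. Its single coefficient needs to be tuned only to the range of the penalties. No traveler needs to know the equilibrium or anyone else's preferences.

\section{Literature review}

Failure to converge was observed numerically by \citet{depalma00} and \citet{iryo08}. It was proved for the replicator dynamic by \citet{iryo19}, and for several other standard dynamics by \citet{guo18}. \citet{lamotte21} traced it to the non-monotonicity of the cost mapping. Similar oscillations appear with kinematic wave traffic \citep{bressan12}, for which \citet{bressan26} recently proved that the day-to-day equation is well posed.

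The closest positive results concern identical travelers. \citet{jin20} obtained stability when travelers choose arrival times as well as departure times. \citet{jin21} introduced local dynamics with separate deferral and advance coefficients, and proved local stability with departures confined to the equilibrium rush hour. \citet{satsukawa24} proved that the game with finitely many identical travelers is weakly acyclic. They constructed globally convergent dynamics in which the first traveler is brought to her equilibrium time and the others are then fixed in sequence. They also stressed the role of the first traveler, which is central here. For heterogeneous travelers, \citet{guo23} proved convergence to the system optimum under adaptive tolls. We know of no published proof of global convergence for heterogeneous travelers without tolls.

Several of our tools are borrowed. Lemma~\ref{lem:forward} adapts the $L^1$ contraction property of monotone schemes \citep{crandall80}, and Lemma~\ref{lem:smoothing} is a discrete one-sided estimate of the type of \citet{oleinik57}. The continuum limit follows \citet{barles91}. Section~\ref{sec:general} uses the interpretation of equilibrium delays as dual prices for total schedule cost \citep{iryo07,akamatsu21}, together with the usual analysis of the method of \citet{frank56}. That unequal learning rates can damp cycles in games was shown in a different setting by \citet{bowling02}.

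\section{Model and notation}
\label{sec:model}

There are $N$ travelers and one bottleneck of capacity $s$. We choose the time unit so that $N/s=1$, and write $h=1/N$ for the service headway. Write $[x]^+=\max\{x,0\}$ and $[x]^-=[-x]^+$. The schedule cost of traveler $i$ for arriving at time $u$ is $\sigma_i(u)=\beta_i[u]^-+\gamma_i[u]^+$. We fix $\theta\in(0,1/2)$ and assume throughout that
\begin{equation}\label{eq:bounds}
\theta\le\beta_i\le1-\theta,\qquad \theta\le\gamma_i\le\theta^{-1}-1,\qquad N\ge4/\theta^2 .
\end{equation}
No relation between $\beta_i$ and $\gamma_i$ is assumed unless stated. The letter $K$, and the constants implicit in $O(\cdot)$, depend only on $\theta$ and may change from line to line.

Travelers are numbered in order of service, and a \emph{state} is a vector of departure times $\tau_1\le\dots\le\tau_N$. Put $n_i=(i-1)h$. Arrival times and queueing delays are
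\begin{equation}\label{eq:arrival}
t_i=n_i+\max_{j\le i}(\tau_j-n_j),\qquad Q_i=t_i-\tau_i .
\end{equation}
Traveler $i$ occupies the \emph{slot} $[t_i,t_i+h]$. She is a \emph{leader} if $Q_i=0$. A \emph{busy period} consists of a leader and everyone behind her up to, but not including, the next leader. With the conventions $\tau_{N+1}=t_N+h$ and $Q_{N+1}=0$,
\begin{equation}\label{eq:Qdiff}
Q_i-Q_{i+1}=\min\{\tau_{i+1},t_i+h\}-\tau_i-h\qquad(1\le i\le N).
\end{equation}
The queueing profile $Q(u)$ runs linearly from $Q_i$ to $Q_{i+1}$ across slot $i$ and is zero outside the slots. It is continuous, and the departure time $u-Q(u)$ corresponding to arrival at $u$ is nondecreasing in $u$. As in \citet{bbr26}, travelers take $Q$ as given and evaluate
\[
C_i(u\mid Q)=Q(u)+\sigma_i(u).
\]

\begin{definition}
The \emph{excess cost} of traveler $i$ is $X_i=C_i(t_i\mid Q)-\min_u C_i(u\mid Q)$, and the \emph{average excess cost} is $X=h\sum_iX_i$. A state is an \emph{$\epsilon$-equilibrium} if $X_i\le\epsilon$ for all $i$.
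\end{definition}

The \emph{pressure} on traveler $i$ is minus the slope of her cost across her own slot:
\begin{equation}\label{eq:pressure}
p_i=-\frac{C_i(t_i+h\mid Q)-C_i(t_i\mid Q)}{h}=\frac{Q_i-Q_{i+1}}{h}-g_i(t_i),
\end{equation}
where $g_i(u)=[\sigma_i(u+h)-\sigma_i(u)]/h$. The function $g_i$ equals $-\beta_i$ for $u\le-h$ and $\gamma_i$ for $u\ge0$, and is linear in between. Positive pressure is \emph{forward}, toward later departure, and negative pressure is \emph{backward}. A dot denotes the derivative with respect to the continuous day $k\ge0$.

\begin{definition}
An \emph{OLP dynamic} is a system $\dot\tau_i=F_i(p_i)$, $1\le i\le N$, that preserves the departure order, where each $F_i$ is Lipschitz and $F_i(p)$ has the sign of $p$.
\end{definition}

Formulas \eqref{eq:arrival} and \eqref{eq:pressure} make sense on all of $\mathbb{R}^N$ and give a globally Lipschitz vector field. Trajectories therefore exist and are unique.

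\section{Rest states and equilibrium}

For a given order of the travelers, define $G(x)=h\sum_ig_i(x+n_i)$.

\begin{lemma}\label{lem:rest}
The function $G$ has a unique zero $\hat x$, and $-1+\theta^2\le\hat x\le-\theta^2$. The formulas
\[
\hat t_i=\hat x+n_i,\qquad \hat Q_i=-h\sum_{j<i}g_j(\hat t_j)=h\sum_{j\ge i}g_j(\hat t_j),\qquad \hat\tau_i=\hat t_i-\hat Q_i
\]
define a state in which every pressure is zero. Moreover,
\begin{equation}\label{eq:Qlower}
\hat Q_i\ge\theta n_i\ \text{ if }\hat t_i\le0,\qquad \hat Q_i\ge\theta(1-n_i)\ \text{ if }\hat t_i\ge0 .
\end{equation}
\end{lemma}
\begin{proof}
For $x\in[-1,0)$ exactly one of the numbers $x+n_i$ lies in $[-h,0)$. Hence $G$ is piecewise linear on $[-1,0]$, with slopes $\beta_i+\gamma_i\in[2\theta,1/\theta]$, and it is constant on either side of this interval. Since $G(-1)\le-\theta$ and $G(0)\ge\theta$, the claims about $\hat x$ follow. The two expressions for $\hat Q_i$ give the two bounds in \eqref{eq:Qlower}. The increments of $\hat\tau$ are $h(1+g_i(\hat t_i))>0$. Finally, $\hat Q_i\ge0=\hat Q_1$ shows that \eqref{eq:arrival} returns $\hat t_i$, and \eqref{eq:pressure} gives $p_i=0$.
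\end{proof}

We call $\hat\tau$ the \emph{rest state} of the order. Its profile $\hat Q(u)$ is $\theta^{-1}$-Lipschitz. We also write $\hat t_{N+1}=\hat\tau_{N+1}=\hat x+1$.

\begin{proposition}\label{prop:sorted}
If $\beta_i$ is nondecreasing and $\gamma_i$ is nonincreasing in $i$, then each $\hat t_i$ minimizes $C_i(\cdot\mid\hat Q)$ over $\{\hat t_1,\dots,\hat t_{N+1}\}$, and the rest state is a $Kh$-equilibrium.
\end{proposition}
\begin{proof}
We have $C_i(\hat t_{j+1}\mid\hat Q)-C_i(\hat t_j\mid\hat Q)=h[g_i(\hat t_j)-g_j(\hat t_j)]$. Since $g_i(u)$ is nonincreasing in $i$, this is nonpositive for $j<i$ and nonnegative for $j\ge i$. The cost is $K$-Lipschitz and increases away from $[\hat t_1,\hat t_{N+1}]$, which gives the second claim.
\end{proof}

We measure a state against the rest state of its order by
\[
v_i=\tau_i-\hat\tau_i,\qquad y_i=t_i-\hat t_i,\qquad D=\max_{i\le N}|v_i| .
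\]
By \eqref{eq:arrival},
\begin{equation}\label{eq:y}
y_i=\max_{j\le i}(v_j-\hat Q_j),\qquad v_1=y_1\le\dots\le y_N=v_{N+1}.
\end{equation}
In particular $|y_i|\le D$ and $|Q_i-\hat Q_i|\le2D$. It follows that
\begin{equation}\label{eq:profile}
\|Q-\hat Q\|_\infty\le KD .
\end{equation}
Indeed, on slot $i$ we have $|Q(u)-\hat Q(u-y_i)|\le2D$. A time in a gap just before slot $i$ is within $D$ of $\hat t_i$, and there $\hat Q_i\le 2D$ because $Q_i=0$. Before the first slot and after the last, $\hat Q\le D/\theta$.

Subtracting the rest state from \eqref{eq:Qdiff} and \eqref{eq:pressure} gives
\begin{equation}\label{eq:pv}
hp_i=\min\{v_{i+1},\,y_i+\hat Q_{i+1}\}-v_i-h[g_i(t_i)-g_i(\hat t_i)] .
\end{equation}
The effect of shifting all arrivals by $\zeta$ is recorded by
\[
\Gamma_i(\zeta)=h\sum_{j<i}[g_j(\hat t_j+\zeta)-g_j(\hat t_j)],\qquad \Gamma(\zeta)=\Gamma_{N+1}(\zeta)=G(\hat x+\zeta).
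\]
These functions are nondecreasing and $\theta^{-1}$-Lipschitz, and they vanish at zero. By the proof of Lemma~\ref{lem:rest}, $|\Gamma(\zeta)|\ge2\theta|\zeta|$ for $|\zeta|\le\theta^2$.

\section{Global convergence: asymmetric adjustment}
\label{sec:convergence}

\subsection{Traveler response}

Fix $0<a\le1$. In this section every traveler follows
\begin{equation}\label{eq:rule}
\dot\tau_i=F(p_i),\qquad F(p)=\begin{cases}p& p\ge0,\\ -a\min\{|p|,\theta\}^2& p<0.\end{cases}
\end{equation}
A traveler who would gain by leaving later does so readily, while one who would gain by leaving earlier is reluctant, especially if the gain is small. The function $F$ is nondecreasing and $1$-Lipschitz. Let $\mc{S}$ be the set of states with $-2\le\tau_i-n_i\le1$ for all $i$. It contains every state whose departures lie in $[-1,1]$, and $D\le3$ on $\mc{S}$.

\begin{lemma}\label{lem:invariant}
Rule \eqref{eq:rule} is an OLP dynamic. The set $\mc{S}$ is invariant, and every trajectory enters it in finite time.
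\end{lemma}
\begin{proof}
If $\tau_{i+1}\le\tau_i$, then \eqref{eq:Qdiff} gives $p_i\le-1+\beta_i\le-\theta$, so $\dot\tau_i=\min F\le\dot\tau_{i+1}$. The order is therefore preserved.

If $i$ maximizes $\tau_i-n_i$ and the maximum is at least $0$, then $Q_i=0$ and $t_i\ge0$, so $p_i\le-\gamma_i$ and $\dot\tau_i=-a\theta^2$. If $i$ minimizes $\tau_i-n_i$ and the minimum is at most $-2$, then $Q_{i+1}\le Q_i$ and $t_i\le\tau_i+n_i\le-2h$, so $\dot\tau_i\ge\beta_i\ge\theta$.
\end{proof}

The lemmas below concern trajectories in $\mc{S}$. We use without comment that, for almost every $k$, two Lipschitz functions that agree on day $k$ have the same derivative there. In particular, a finite maximum has the derivative of any function attaining it.

The central quantity is the total forward pressure
\[
P=h\sum_i[p_i]^+ .
\]
The argument has three steps.
\begin{itemize}
\item While $P$ is small, the state is drawn toward rest (Lemma~\ref{lem:attraction}).
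\item Leaders who arrive early come to move backward only at a speed of order $aD^2$ (Lemma~\ref{lem:smoothing}).
\item Such movement is the only source of forward pressure, so $P$ becomes small relative to $D$ (Lemma~\ref{lem:forward}).
\end{itemize}

\subsection{Comparison with tilted profiles}

\begin{lemma}\label{lem:contact}
Let $\zeta\in\mathbb{R}$ and $|\kappa|\le\theta$, and put $f_j=v_j-\Gamma_j(\zeta)-\kappa n_j$ for $j\le N$.
\begin{enumerate}
\item[(a)] If $\kappa+\Gamma(\zeta)\ge0$, $i$ maximizes $f$, and $g_i(t_i)\ge g_i(\hat t_i+\zeta)$, then $p_i\le\kappa$.
\item[(b)] If $\kappa+\Gamma(\zeta)\le0$, $i$ minimizes $f$, and $g_i(t_i)\le g_i(\hat t_i+\zeta)$, then $p_i\ge\kappa$.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $b_j=f_i+\Gamma_j(\zeta)+\kappa n_j$ for $j\le N+1$. Then $b_i=v_i$ and $b_{N+1}-b_1=\kappa+\Gamma(\zeta)$. The increments of $b_j-\hat Q_j$ are $h[g_j(\hat t_j+\zeta)+\kappa]$. Since $|\kappa|\le\theta$, they are nonpositive up to some index and nonnegative afterwards. Hence
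\[
b_j-\hat Q_j\le\max\{b_1,b_{N+1}\}\qquad(j\le N+1).
\]
In case (a), $v_j\le b_j$ for $j\le N$, and \eqref{eq:y} gives $v_{N+1}\le b_{N+1}$ as well. The minimum in \eqref{eq:pv} is thus at most $b_{i+1}$, and $p_i\le\kappa+g_i(\hat t_i+\zeta)-g_i(t_i)\le\kappa$.

In case (b), $y_i\ge v_1\ge b_1\ge b_{i+1}-\hat Q_{i+1}$. Also $v_{i+1}\ge b_{i+1}$; for $i=N$ this is the inequality just proved. The minimum in \eqref{eq:pv} is thus at least $b_{i+1}$, and $p_i\ge\kappa$.
\end{proof}

\begin{lemma}\label{lem:attraction}
There is a constant $K_1=K_1(\theta)$ with the following property. Let $0<\zeta\le\min\{\theta^2,\delta\}$, and suppose that $D\le\delta$ and $P\le\zeta$ from day $k_0$ on. Then $D\le K_1\zeta$ from day $k_0+K\delta/(a\zeta^2)$ on.
\end{lemma}
\begin{proof}
Summing \eqref{eq:pressure},
\[
v_i-y_i=\hat Q_i-Q_i=h\sum_{j<i}[p_j+g_j(t_j)-g_j(\hat t_j)],
\]
and the corresponding sum over all $j\le N$ is zero. Since $y_j$ is nondecreasing in $j$, the sums over $j<i$ and over $j\ge i$ give, respectively,
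\begin{equation}\label{eq:vy}
v_i\le y_i+\zeta+[y_i]^+/\theta,\qquad y_i\le v_i+\zeta+[y_N]^+/\theta .
\end{equation}

Take $\kappa=-\Gamma(\zeta)\in[-\theta,-2\theta\zeta]$ in Lemma~\ref{lem:contact}, so that $|f_j-v_j|\le\zeta/\theta$. Suppose that $\max f>(2+2/\theta)\zeta$, and let $i$ be a maximizer. Then $v_i>(2+1/\theta)\zeta$, and \eqref{eq:vy} forces $y_i>\zeta$. Part (a) gives $p_i\le-2\theta\zeta$, so $\max f$ decreases at rate at least $4a\theta^2\zeta^2$. After $K\delta/(a\zeta^2)$ days we therefore have, permanently, $\max_jv_j\le K'\zeta$ with $K'=2+3/\theta$. By \eqref{eq:y}, also $y_N\le K'\zeta$.

Now apply Lemma~\ref{lem:contact} with $-\zeta$ in place of $\zeta$, and with $\kappa=-\Gamma(-\zeta)\in[2\theta\zeta,\theta]$. Again $|f_j-v_j|\le\zeta/\theta$. If $\min f<-(2+(K'+1)/\theta)\zeta$, the second inequality in \eqref{eq:vy} gives $y_i<-\zeta$ at a minimizer. By part (b), $\min f$ then increases at rate at least $2\theta\zeta$. After a further $K\delta/\zeta\le K\delta/(a\zeta^2)$ days we have $\min_jv_j\ge-K\zeta$ permanently.
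\end{proof}

The same comparison shows that small disturbances cannot grow quickly, however large $N$ is.

\begin{lemma}\label{lem:growth}
$D(k)\le Ke^{Kk}D(0)$.
\end{lemma}
\begin{proof}
Put $\Lambda=2/\theta^3$. For $0\le\eta\le\theta/\Lambda$ define
\[
U_j=\eta+\Lambda\eta n_j+\Gamma_j(-\eta),\qquad L_j=-\eta-\Lambda\eta n_j+\Gamma_j(\eta).
\]
If $n_j\le\theta^2/2$, then $\Gamma_j(\pm\eta)=0$, because $\hat t_l+\eta\le-h$ for $l<j$. Otherwise $\Lambda n_j\ge1/\theta$. In both cases $U_j-\eta$ and $-L_j-\eta$ are nondecreasing in $\eta$ and lie in $[0,\Lambda\eta]$.

Let $\eta(k)=\eta_0e^{(\Lambda+1)k}$ with $\eta_0>D(0)$. We claim that $L_j<v_j<U_j$ for all $j$ as long as $\eta\le\theta/\Lambda$. Consider the first day on which equality holds for some index $i$.

If $v_i=U_i$, then $y_i\ge v_1\ge-\eta$. Lemma~\ref{lem:contact}(a), with $\zeta=-\eta$ and $\kappa=\Lambda\eta$, gives $\dot v_i\le\Lambda\eta<\dot\eta$. This is impossible at a first contact.

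If $v_i=L_i$, we check that $g_i(t_i)\le g_i(\hat t_i+\eta)$. This is clear when $\hat t_i\ge0$. When $\hat t_i<0$, \eqref{eq:Qlower} gives $v_j-\hat Q_j\le\eta+(\Lambda\eta-\theta)n_j\le\eta$ for $j\le i$, so $y_i\le\eta$. Lemma~\ref{lem:contact}(b), with $\zeta=\eta$ and $\kappa=-\Lambda\eta$, now gives $\dot v_i\ge-\Lambda\eta>-\dot\eta$, which is again impossible.

Thus $D\le(1+\Lambda)\eta$ while $\eta\le\theta/\Lambda$, and $D\le3\le3\Lambda\eta/\theta$ afterwards. Let $\eta_0$ decrease to $D(0)$.
\end{proof}

\subsection{Dissipation of pressure}

A small value of $D$ does not make the pressures small, since they are difference quotients. The quadratic branch of $F$ supplies this missing estimate where we need it.

\begin{lemma}\label{lem:smoothing}
Suppose that $D\le\delta\le3$ from day $k_0$ on. Then, from day $k_0+K/(a\delta)$ on, every leader with $t_i<0$ satisfies $\dot\tau_i\ge-Ka\delta^2$.
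\end{lemma}
\begin{proof}
Since $F\ge-a\theta^2$, we may assume that $\delta\le\theta^3/16$. A leader with $t_i<0$ has $\hat Q_i\le2\delta$ and $\hat t_i<\delta$. If $\hat t_i\ge0$, then $1-n_i\ge\theta^2-\delta$, and \eqref{eq:Qlower} would give $\hat Q_i\ge\theta^3/2>2\delta$. So $\hat t_i<0$, and \eqref{eq:Qlower} gives $n_i\le\theta^2/8$.

Let $i_0$ be the largest index with $n_{i_0}\le\theta^2/2$. Then $n_{i_0}\ge\theta^2/4$. For $i<i_0$ both $t_i$ and $\hat t_i$ are at most $-h$, so \eqref{eq:pv} reads $hp_i=\min\{v_{i+1}-v_i,\,Q_i+h\beta_i\}$. Hence $w_i=[p_i]^-$ satisfies
\[
hw_i=[v_i-v_{i+1}]^+\le2\delta\qquad(i<i_0).
\]
If $w_i\ge\theta$, then $\dot v_i=-a\theta^2=\min F$, and so $\dot w_i\le0$. The inequality $w_i>\theta$ can thus hold only on an initial interval of days. Since $|v_i|\le\delta$, this interval ends by day $k_1=k_0+2\delta/(a\theta^2)$.

For $k\ge k_1$ and $i<i_0$ define
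\[
\chi_i=\min\{a\delta(k-k_1),\,n_{i_0}-n_i\},\qquad \Psi_i=\chi_iw_i-5v_i .
\]
On day $k_1$ we have $\max\Psi\le5\delta$. We show that $\max\Psi$ never exceeds $21\delta$. Suppose that it does on some day, and let $i$ be a maximizer. Then $\chi_iw_i>16\delta$, so $w_i>16\delta$ and $\chi_i>8h$. In particular $i+1<i_0$. From $\Psi_{i+1}\le\Psi_i$, $\chi_{i+1}\ge\chi_i-h$ and $v_{i+1}-v_i=-hw_i$ we get
\[
(\chi_i-h)w_{i+1}\le(\chi_i-5h)w_i .
\]
Therefore $w_{i+1}\le(1-4h/\chi_i)w_i$. As $4h/\chi_i\le1/2$, this gives $w_{i+1}^2\le(1-6h/\chi_i)w_i^2$. Now $\dot v_i=-aw_i^2$ and $\dot v_{i+1}\ge-aw_{i+1}^2$, so
\[
\chi_i\dot w_i\le\frac{a\chi_i}{h}(w_{i+1}^2-w_i^2)\le-6aw_i^2,\qquad
\dot\Psi_i\le a\delta w_i-6aw_i^2+5aw_i^2<0 .
\]
Thus $\max\Psi$ decreases whenever it exceeds $21\delta$, which proves the bound.

It follows that $\chi_iw_i\le26\delta$. For $k\ge k_1+1/(a\delta)$ and $n_i\le\theta^2/8$ we have $\chi_i\ge\theta^2/8$. Hence $w_i\le K\delta$ and $\dot\tau_i\ge-Ka\delta^2$.
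\end{proof}

\begin{lemma}\label{lem:forward}
There is a constant $K_2=K_2(\theta)$ such that, if $D\le\delta\le3$ from day $k_0$ on, then $P\le K_2\sqrt a\,\delta$ from day $k_0+K/(a\delta)$ on.
\end{lemma}
\begin{proof}
Let $\ell(i)$ be the leader of the busy period containing $i$. Put $\pi(i)=i+1$ if $Q_{i+1}>0$, and $\pi(i)=\ell(i)$ otherwise. Then $\pi$ cycles each busy period, so it is a permutation. By \eqref{eq:Qdiff} and \eqref{eq:pressure}, for almost every $k$,
\[
h\dot p_i=\dot\tau_{\pi(i)}-\dot\tau_i-(\beta_i+\gamma_i)\,\one\{-h<t_i<0\}\,\dot\tau_{\ell(i)} .
\]
We sum over the travelers with $p_i>0$, who are exactly those with $\dot\tau_i>0$. The first two terms contribute at most $\sum_i[\dot\tau_{\pi(i)}]^+-\sum_i[\dot\tau_i]^+=0$. The last term is present for at most one traveler $m$. So
\begin{equation}\label{eq:Pdot}
\dot P\le\theta^{-1}[\dot\tau_{\ell(m)}]^-,
\end{equation}
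and $\dot P\le0$ if there is no such traveler. Since $t_{\ell(m)}\le t_m<0$, Lemma~\ref{lem:smoothing} gives $\dot P\le Ka\delta^2$ from day $k_0+K/(a\delta)$ on.

Next we bound the average of $P$ over days. Since $Q_1=Q_{N+1}=0$, we have $h\sum_ip_i=-h\sum_ig_i(t_i)\ge-\Gamma(\delta)\ge-\delta/\theta$. Hence $h\sum_i[p_i]^-\le P+\delta/\theta$. Using $F(p)\ge[p]^+-a\theta[p]^-$ and $a\theta\le1/2$,
\[
\frac{d}{dk}\,h\sum_iv_i\ge\frac P2-a\delta .
\]
The quantity $h\sum_iv_i$ stays in $[-\delta,\delta]$. So the average of $P$ over any $T$ consecutive days is at most $4\delta/T+2a\delta$. If the bound on $\dot P$ holds throughout $[k-T,k]$, we conclude that
\[
P(k)\le4\delta/T+2a\delta+Ka\delta^2T .
\]
Choose $T=a^{-1/2}$, which is at most $3/(a\delta)$.
\end{proof}

\subsection{Convergence of ordered dynamics}

\begin{theorem}\label{thm:main}
There are constants $a_0>0$ and $K$, depending only on $\theta$, such that the following holds for $0<a\le a_0$, for every population satisfying \eqref{eq:bounds}, and for every order of its travelers. Every trajectory of rule \eqref{eq:rule} converges to the rest state of that order. If it starts in $\mc{S}$, then
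\begin{equation}\label{eq:rate}
D(k)\le\min\Big\{\frac{K}{1+ak},\ Ke^{Kk}D(0)\Big\}.
\end{equation}
If $\beta_i$ is nondecreasing and $\gamma_i$ is nonincreasing, the limit is a $K/N$-equilibrium.
\end{theorem}
\begin{proof}
Let $c=\min\{\theta^2/3,1/(2K_1)\}$ and $a_0=\min\{1,(c/K_2)^2\}$. By Lemma~\ref{lem:invariant} we may start in $\mc{S}$. Suppose that $D\le\delta\le3$ from some day on. By Lemma~\ref{lem:forward}, after $K/(a\delta)$ more days we have $P\le c\delta$ permanently. By Lemma~\ref{lem:attraction} with $\zeta=c\delta$, after another $K/(a\delta)$ days we have $D\le\delta/2$ permanently.

Starting from $\delta=3$ and summing a geometric series, we get $D\le3\cdot2^{-l}$ from day $K2^l/a$ on, for every $l\ge 1$. This is the first bound in \eqref{eq:rate}. The second is Lemma~\ref{lem:growth}, and the last statement is Proposition~\ref{prop:sorted}.
\end{proof}

Use the second bound in \eqref{eq:rate} until $e^{Kk}=D(0)^{-1/2}$, and the first bound afterwards. This gives
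\begin{equation}\label{eq:lyapunov}
\sup_{k\ge0}D(k)\le\frac{K_a}{\log(e+1/D(0))},
\end{equation}
where $K_a$ depends only on $\theta$ and $a$. So the rest state is also Lyapunov stable, uniformly in $N$.

Because the bounds do not depend on $N$, they carry over to the model of \citet{bbr26}. There the travelers are indexed by $n\in[0,1]$, with $\beta(n)$ increasing and $\gamma(n)$ decreasing. A nondecreasing Lipschitz departure profile $\tau(n)$ gives
\[
t(n)=n+\max_{m\le n}(\tau(m)-m),\qquad Q(t(n))=t(n)-\tau(n).
\]
Let $\hat\tau(n)$ denote their equilibrium.

\begin{theorem}\label{thm:continuum}
Let $\beta(n)$ and $\gamma(n)$ be Lipschitz and lie in the ranges \eqref{eq:bounds}, and let $a\le a_0$. Let $\tau^0:[0,1]\to[-1,1]$ be nondecreasing and Lipschitz, with no delay for the last traveler. Then the $N$-traveler trajectories started from $\tau^0$ have a locally uniformly convergent subsequence. Every such limit $\tau(n,k)$ is locally Lipschitz and nondecreasing in $n$, and it satisfies
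\begin{equation}\label{eq:pde}
\partial_k\tau(n,k)=F\big(-C_n'(t(n,k)\mid Q^k)\big)\qquad\text{for almost every }(n,k),
\end{equation}
where $Q^k$ is the queueing profile on day $k$. Moreover,
\[
\sup_n|\tau(n,k)-\hat\tau(n)|\le K/(1+ak).
\]
\end{theorem}

The proof is in Appendix~\ref{app:continuum}. Equation \eqref{eq:pde} says that almost every traveler moves down the slope of her own cost, which is the behavioral definition of local pressure in \citet{bbr26}.

\section{Instability: smooth adjustment}

One might hope to replace $F$ by a response that is linear on both sides of zero, perhaps with a different sensitivity for each traveler. We show that no such choice works in a large population. Call a population and its order \emph{generic} if no $\hat t_i$ equals zero.

\begin{theorem}\label{thm:smooth}
There are constants $\lambda_0>0$ and $N_0$, depending only on $\theta$, with the following property. Consider a generic population with $N\ge N_0$, and an OLP dynamic in which each $F_i$ is continuously differentiable near zero with $F_i'(0)\in[\theta,1/\theta]$. Then the linearization at the rest state has an eigenvalue with real part at least $\lambda_0$. The initial states whose trajectories converge to the rest state form a set of Lebesgue measure zero.
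\end{theorem}
\begin{proof}
Let $m$ be the traveler with $-h<\hat t_m<0$, and put $B=\beta_m+\gamma_m$ and $c_i=F_i'(0)$. Near the rest state there is one busy period, and $y_i=v_1$ for all $i$. By \eqref{eq:pv} the vector field is continuously differentiable there, with linearization
\[
h\dot v_i=c_i\big(v_{i+1}-v_i-B\,\one\{i=m\}\,v_1\big),\qquad v_{N+1}=v_1 .
\]
Solving for an eigenvector recursively from $v_1=1$, we see that every zero of
\[
\prod_{i=1}^N(1+\lambda h/c_i)+B\prod_{i>m}(1+\lambda h/c_i)-1
\]
is an eigenvalue.

Suppose that the first claim fails. Then there are instances with $N\to\infty$ in which the largest real part of an eigenvalue is at most $o(1)$. Along a subsequence the polynomials converge locally uniformly to
\[
f(\lambda)=e^{\lambda T}+Be^{\lambda T'}-1,\qquad B>0,
\]
where $T=\lim h\sum_i1/c_i$ and $T'=\lim h\sum_{i>m}1/c_i$. By Lemma~\ref{lem:rest}, the fractions $mh$ and $1-mh$ are bounded away from zero, so $0<T'<T$. By Hurwitz's theorem, it suffices for a contradiction to find a zero of $f$ with positive real part.

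If $T/T'$ is rational, write $T=q\xi$ and $T'=q'\xi$ with integers $q>q'>0$. The polynomial $z^q+Bz^{q'}-1$ has a root in $(0,1)$, and the product of its roots has modulus one. It therefore has a root with $|z|>1$, and any $\lambda$ with $e^{\lambda\xi}=z$ will do.

If $T/T'$ is irrational, Kronecker's theorem gives real numbers $\xi_j$ with $e^{\mathrm{i}\xi_jT}\to1$ and $e^{\mathrm{i}\xi_jT'}\to-1$. Then $f(\lambda+\mathrm{i}\xi_j)$ converges locally uniformly to $e^{\lambda T}-Be^{\lambda T'}-1$. This function is negative at $\lambda=0$ and positive for large real $\lambda$, so it has a positive zero. Hurwitz's theorem again gives the required zero of $f$. (This device is familiar from delay equations; see \citealp{hale93}.)

For the second claim we use the center-stable manifold theorem \citep[Theorem III.7]{shub87}, as in \citet{lee16}. It states that if a $C^1$ local diffeomorphism has a fixed point with an eigenvalue of modulus greater than one, then the points whose forward orbits stay in a small enough neighborhood of the fixed point lie on a $C^1$ disc of positive codimension. Apply it to the one-day map of the flow. Every convergent trajectory meets this disc on some integer day. The backward flow is Lipschitz, so the initial states of these trajectories lie in a countable union of null sets.
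\end{proof}

\section{General joint distributions}
\label{sec:general}

For an arbitrary population the equilibrium order is not known in advance, and travelers must be allowed to change places. We now add this possibility to rule \eqref{eq:rule}. Fix $a\le a_0$. In this section constants may depend on $a$ as well as on $\theta$.

\begin{definition}\label{def:reviews}
In the \emph{dynamic with reviews}, travelers follow \eqref{eq:rule} except on days $k=r^2$, $r=1,2,\dots$. On day $r^2$, each traveler $j$ independently, with probability $\rho_r=2/(r+1)$, picks any minimizer $u_j$ of $C_j(\cdot\mid Q)$ and moves her departure to $u_j-Q(u_j)$. The new order sorts travelers by intended arrival time, which is $u_j$ for a mover and $t_i$ for a nonmover. Movers go first in ties.
\end{definition}

The new order agrees with the new departure times, because $u-Q(u)$ is nondecreasing. Both $u_j$ and $u_j-Q(u_j)$ lie in the maximal interval containing $0$ that is covered by slots, or equal $0$ if no slot contains $0$. This is because $Q$ vanishes at the ends of that interval and $\sigma_j$ is larger beyond them. In particular, movers depart in $[-1,1]$. Membership in $\mc{S}$ only bounds the numbers of departures before times $u\le-1$ and after times $u\ge1$. Reviews therefore preserve $\mc{S}$.

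For an order $\omega$, let $\hat Q_\omega$ and $\hat X_\omega$ be the profile and the average excess cost of its rest state. By \eqref{eq:profile}, any state with order $\omega$ has $|X-\hat X_\omega|\le KD$. Define the total schedule cost
\[
\Phi(\omega)=\sum_i\int_{\hat t_i}^{\hat t_i+h}\sigma_i(u)\,du\in[0,1/\theta] .
\]
If the order is served without gaps from time $x$, the derivative of total schedule cost in $x$ is $G(x)$. So $\Phi(\omega)$ is the minimum over $x$.

We will use the following estimate twice. If the rest slots of a set $I$ of travelers are shifted by amounts $d_i$ with $|d_i|\le\mu$, their total schedule cost increases by at most
\begin{equation}\label{eq:shift}
h\sum_{i\in I}d_ig_i(\hat t_i)+\mu[\Gamma(\mu)-\Gamma(-\mu)]\le h\sum_{i\in I}d_ig_i(\hat t_i)+2\mu^2/\theta .
\end{equation}
This holds because the cost of a slot starting at $t$ has derivative $hg_i(t)$, which is nondecreasing.

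The next lemma shows that, near rest, a mover's private gain equals the fall in $\Phi$ to first order.

\begin{lemma}\label{lem:descent}
In a state in $\mc{S}$ with order $\omega$, let a set $J$ of travelers move as in Definition~\ref{def:reviews}, and put $\mu=h|J|$. The new order $\omega'$, and the distance $D'$ of the new state from the rest state of $\omega'$, satisfy
\[
\Phi(\omega')\le\Phi(\omega)-h\sum_{j\in J}X_j+K\mu(\mu+D),\qquad D'\le K(\mu+D).
\]
\end{lemma}
\begin{proof}
We may assume that $J$ is nonempty, so $h\le\mu$. Indices and hats refer to $\omega$. For $j\in J$ let $r_j=1+|\{i:t_i<u_j\}|$. Mover $j$ goes ahead of exactly those nonmovers with $i\ge r_j$. We have $|u_j-\hat t_{r_j}|\le D+h$; when $r_j$ is $1$ or $N+1$, this uses $\min\{t_1,0\}\le u_j\le\max\{t_N+h,0\}$.

Serve the order $\omega'$ without gaps from time $\hat x$. The cost of this schedule is at least $\Phi(\omega')$. The slot of mover $j$ begins within $\mu$ of $\hat t_{r_j}$, and the slot of a nonmover $i$ is shifted by
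\[
d_i=h\sum_{j\in J}\big(\one\{i\ge r_j\}-\one\{i>j\}\big),\qquad |d_i|\le\mu .
\]
Define $d_i$ by the same formula for $i\in J$; these extra terms contribute $O(\mu^2)$ to the sum below. By \eqref{eq:shift} and Lemma~\ref{lem:rest}, the cost of the nonmovers increases by at most
\[
h\sum_{i=1}^Nd_ig_i(\hat t_i)+O(\mu^2)=h\sum_{j\in J}(\hat Q_{r_j}-\hat Q_{j+1})+O(\mu^2).
\]
The cost of the movers changes by $h\sum_{j\in J}[\sigma_j(\hat t_{r_j})-\sigma_j(\hat t_j)]+O(\mu^2)$. The total increase is thus at most
\[
h\sum_{j\in J}\big[C_j(\hat t_{r_j}\mid\hat Q)-C_j(\hat t_j\mid\hat Q)\big]+O(\mu^2).
\]
By \eqref{eq:profile}, each bracket is $-X_j+O(D+h)$. This proves the first inequality.

The increments of $\hat\tau$ are at most $h/\theta$. Hence the traveler now in position $i$ departs at $\hat\tau_i+O(\mu+D)$, whether or not she moved. It remains to compare the two rest states. For each $i$, the sets of travelers in the first $i$ positions under $\omega$ and $\omega'$ differ in $O(|J|)$ members. So all partial sums of $h\beta_j$ and of $h\gamma_j$ change by $O(\mu)$. The sums $h\sum_{j<i}g_j(x+n_j)$ then change by $O(\mu)$, uniformly in $i$ and $x$. Since $G$ has slope at least $2\theta$ on $[-1,0]$, the number $\hat x$ changes by $O(\mu)$, and so do all $\hat Q_i$ and $\hat\tau_i$.
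\end{proof}

\begin{lemma}\label{lem:duality}
For any two orders $\omega$ and $\omega'$,
\[
\Phi(\omega)-\Phi(\omega')\le\hat X_\omega+Kh,\qquad
\|\hat Q_\omega-\hat Q_{\omega'}\|_\infty\le K(\hat X_\omega+\hat X_{\omega'}+h)^{1/2}.
\]
\end{lemma}
\begin{proof}
Assign nonoverlapping slots $I_i$ to the travelers in any way. The integral of $\sigma_i+\hat Q_\omega$ over $I_i$ is at least $h\min_uC_i(u\mid\hat Q_\omega)$. Its integral over $i$'s rest slot under $\omega$ exceeds this minimum by at most $h$ times her excess cost at rest, plus $Kh^2$. The rest slots cover the support of $\hat Q_\omega$. Summing over $i$ therefore gives
\begin{equation}\label{eq:dual}
\sum_i\int_{I_i}\sigma_i\ \ge\ \Phi(\omega)-\hat X_\omega-Kh+\int_{\mathbb{R}\setminus\bigcup_iI_i}\hat Q_\omega .
\end{equation}
Taking the rest slots of $\omega'$ proves the first inequality.

For the second, let $u$ be any time that is not interior to a rest slot of $\omega'$. Delay by $\mu$ all such slots that begin at or after $u$. By \eqref{eq:shift}, the resulting cost is at most $\Phi(\omega')+\mu\hat Q_{\omega'}(u)+K\mu^2$. The interval $(u,u+\mu)$ is now vacant, so the last term of \eqref{eq:dual} is at least $\mu\hat Q_\omega(u)-K\mu^2$. Using the first inequality with the orders exchanged,
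\[
\mu\big[\hat Q_\omega(u)-\hat Q_{\omega'}(u)\big]\le\hat X_\omega+\hat X_{\omega'}+Kh+K\mu^2 .
\]
Choose $\mu=(\hat X_\omega+\hat X_{\omega'}+h)^{1/2}$. Every time is within $h$ of an admissible $u$, and the two orders play symmetric roles, so the claim follows.
\end{proof}

Let $\omega^*$ minimize $\Phi$, and put $Q^*=\hat Q_{\omega^*}$. Applying Lemma~\ref{lem:descent} with $D=0$ and $J=\{j\}$ shows that the rest state of $\omega^*$ is a $Kh$-equilibrium. It is our reference equilibrium.

\begin{theorem}\label{thm:general}
Consider any population satisfying \eqref{eq:bounds}, in any order, starting from any state in $\mc{S}$. Under the dynamic with reviews, the state just before review $r$ satisfies
\[
\E X\le K\Big(\frac1r+\frac1N\Big)^{1/2},\qquad \E\|Q-Q^*\|_\infty\le K\Big(\frac1r+\frac1N\Big)^{1/4}.
\]
On every day $k\ge2$,
\[
\E\big[X+\|Q-Q^*\|_\infty\big]\le K\Big(\frac1{\log k}+\frac1{N^{1/4}}\Big).
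\]
The constant $K$ depends only on $\theta$ and $a$.
\end{theorem}
\begin{proof}
Write $\Delta(\omega)=\Phi(\omega)-\Phi(\omega^*)\ge0$. If each traveler moves independently with probability $\rho$, then $\E\mu=\rho$ and $\E\mu^2\le\rho^2+\rho h$. Lemma~\ref{lem:descent} gives
\begin{equation}\label{eq:expected}
\E\Delta(\omega')\le\Delta(\omega)-\rho X+K\rho(\rho+h+D).
\end{equation}
Apply this first at the rest state of $\omega$. It yields $\hat X_\omega\le\Delta(\omega)/\rho+K(\rho+h)$ for every $\rho\in(0,1]$. Optimizing over $\rho$ and then using Lemma~\ref{lem:duality},
\begin{equation}\label{eq:errorbound}
\hat X_\omega\le K(\Delta(\omega)+h)^{1/2},\qquad \|\hat Q_\omega-Q^*\|_\infty\le K(\Delta(\omega)+h)^{1/4}.
\end{equation}

Now consider the actual process. Just before review $r$ the order has been fixed for $2r-1$ days, so $D\le K/r$ by Theorem~\ref{thm:main}. By Lemma~\ref{lem:duality}, $X\ge\Delta-K(1/r+h)$. Let $e_r$ be the expected value of $\Delta$ at this moment. Then \eqref{eq:expected} gives
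\[
e_{r+1}\le\frac{r-1}{r+1}\,e_r+\frac{K}{r+1}\Big(\frac1r+h\Big).
\]
Multiplying by $r(r+1)$ and summing over reviews, we obtain $e_r\le K(1/r+h)$. The first two bounds follow from \eqref{eq:errorbound}, \eqref{eq:profile} and Jensen's inequality.

Just after review $r$, Lemma~\ref{lem:descent} gives $\E D'\le K/r$. Hence $D'\le r^{-1/2}$ outside an event of probability at most $Kr^{-1/2}$. By \eqref{eq:lyapunov}, $\E D(k)\le K/\log(r+1)$ for $r^2\le k<(r+1)^2$. On these days the order is the one in force just before review $r+1$. Combining \eqref{eq:errorbound} and \eqref{eq:profile} once more proves the last bound.
\end{proof}

\section{Discussion}

Theorems~\ref{thm:main} and~\ref{thm:continuum} do not contradict the instability theorem of \citet{bbr26}, since we change two of its hypotheses. When arrival times are fixed, pressure on departure times becomes a condition on the change in $Q$, and they show that a discrete step then cannot reduce the largest deviation. They suggest that the same holds for continuous days. In our setting a deviation can travel to the front of the queue and leave it by moving the start of the rush hour. Order preservation, locality and myopia together are therefore no obstacle to convergence.

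The characteristic function in Theorem~\ref{thm:smooth} explains why a moving rush hour is not enough. Formally, the deviation $x$ of the first departure obeys
\[
x(k)=x(k-T)-Bx(k-T+T').
\]
The first term is a disturbance that has passed through the whole queue. The second is its echo, created at the preferred arrival time. A linear response carries both without loss. Under rule \eqref{eq:rule}, forward pressure travels faster than backward pressure and cancels it, which is what Lemma~\ref{lem:forward} measures.

The quadratic form of the rule matters only for exact convergence. Let $F$ be any nondecreasing Lipschitz response with the sign of $p$, such that $F(p)\ge p$ for $p\ge0$ and $F(p)=-L$ for $p\le-\theta$, where $0<L\le1$. Then
\[
\limsup_{k\to\infty}D(k)\le K\sqrt L .
\]
To see this, note that Lemma~\ref{lem:invariant} still holds, that \eqref{eq:Pdot} gives $\dot P\le L/\theta$, and that $\frac{d}{dk}h\sum_iv_i\ge P-L$. Averaging over $L^{-1/2}$ days gives $P\le K\sqrt L$ eventually. If this bound is at most $\theta^2$, the proof of Lemma~\ref{lem:attraction} applies with a different waiting time. Otherwise the claim follows from $D\le3$. So any sufficiently strong reluctance to leave earlier keeps traffic near the rest state, even when Theorem~\ref{thm:smooth} rules out convergence to it.

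Several limitations remain. The threshold $a_0$ given by the proof is very small, and we have not calibrated the continuous day to calendar days. Theorem~\ref{thm:smooth} does not give the size of the resulting oscillations. Theorem~\ref{thm:continuum} concerns limits of finite populations, and does not assert that \eqref{eq:pde} has only one solution. Theorem~\ref{thm:general} uses review days common to all travelers. Heterogeneous preferred arrival times, and networks with several bottlenecks, are not treated.

\section{Concluding remarks}

In continuous days, selfish and myopic adjustment can bring heterogeneous travelers to the bottleneck equilibrium from an arbitrary starting pattern. One local rule suffices for a sorted monotone population, and occasional best responses extend the result to any joint distribution of bounded earliness and lateness penalties. Smooth responses with positive slope fail in the same model. The gap between stable traffic and unstable theory may thus depend on whether commuters postpone their departures more readily than they advance them, and this can be tested with panel data.

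\appendix

\section{The continuum limit}
\label{app:continuum}

This appendix proves Theorem~\ref{thm:continuum}. Take $\beta_i=\beta(n_i)$, $\gamma_i=\gamma(n_i)$ and $\tau_i(0)=\tau^0(n_i)$. Let $M$ be a common Lipschitz constant of $\beta$, $\gamma$ and $\tau^0$.

\paragraph{Compactness.}
Put $q_i=(\tau_{i+1}-\tau_i)/h$ for $i\le N$, so that
\begin{equation}\label{eq:scheme}
\dot\tau_i=F\big(\min\{q_i-1,\,Q_i/h\}-g_i(t_i)\big).
\end{equation}
Initially $q_i\le M$ for $i<N$. Also $q_N=1+Q_N/h\le1+M$, because $t_N\le t(n_N)\le t(1)=\tau^0(1)$.

Suppose that some $i<N$ maximizes $q_i$. We claim that the minimum in \eqref{eq:scheme} is no larger for $i+1$ than for $i$. If $Q_{i+1}>0$, the minimum for $i$ is $q_i-1\ge q_{i+1}-1$. If $Q_{i+1}=0$, it is $Q_i/h\ge0$, while the minimum for $i+1$ is at most $0$. Moreover $g_{i+1}(t_{i+1})\ge g_i(t_i)-Mh$. Hence $p_{i+1}\le p_i+Mh$ and $\dot q_i\le M$.

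If instead $q_N\ge1+1/\theta$, then $\dot\tau_N\ge1$. Every leader has pressure below $1$, so $\dot t_N\le1$ and $\dot q_N\le0$. Altogether,
\[
0\le q_i\le1+1/\theta+M+Mk .
\]
By \eqref{eq:scheme}, $\dot\tau_i$ is also bounded on bounded intervals of days, uniformly in $N$. The piecewise linear interpolations in $n$ therefore have a locally uniformly convergent subsequence. Any limit $\tau$ is locally Lipschitz and nondecreasing in $n$. By \eqref{eq:arrival}, the arrival times converge to the corresponding $t(n,k)$.

\paragraph{The rate.}
As $N\to\infty$, $G(x)$ converges uniformly to $\int_0^1\sigma_n'(x+n)\,dn$. The unique zero of this function is the equilibrium starting time in \citet[Lemma 1]{bbr26}. The sums defining $\hat Q_i$ converge to their equilibrium delays. The rest states thus converge uniformly to $\hat\tau(n)$, and the rate follows from \eqref{eq:rate}.

\paragraph{The equation.}
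At almost every interior point $(n,k)$, both $\tau$ and $t$ are differentiable and $t\ne0$. Fix such a point, and put $g=\sigma_n'(t)$ and $W=t-\tau$. The numbers $g_i(t_i)$ tend to $g$ along any sequence of grid points converging to $(n,k)$.

There is a $C^1$ function $\varphi$ such that $\tau-\varphi$ has a strict local maximum at $(n,k)$ \citep[Section 10.1.2]{evans10}. The functions $\tau_i(k')-\varphi(n_i,k')$ then have local maxima at grid points converging to $(n,k)$. At these points $\dot\tau_i=\partial_k\varphi$ and $q_i\le\partial_n\varphi+o(1)$. We pass to the limit in \eqref{eq:scheme}, and then repeat the argument with a strict local minimum. This gives
\begin{equation}\label{eq:sandwich}
F\big(\min\{\partial_n\tau-1,0\}-g\big)\le\partial_k\tau\le F(\partial_n\tau-1-g).
\end{equation}

If $W>0$, then $Q_i/h\to\infty$ at these grid points, and the second argument gives equality on the right of \eqref{eq:sandwich}. In this case $\partial_nt=1$, so $C_n'=1-\partial_n\tau+g$. This proves \eqref{eq:pde}.

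If $W=0$, then $W$ has a minimum at $(n,k)$, so $\tau$ and $t$ have the same gradient there. Hence $\partial_n\tau=\partial_nt\ge1$ and $C_n'=g$. By \eqref{eq:sandwich}, $\partial_k\tau\ge F(-g)$, with equality if $\partial_nt=1$. If $\partial_nt>1$, choose $\varphi$ so that $t-\varphi$ has a strict local maximum at $(n,k)$. At the approximating local maxima of $t_i-\varphi$ we have
\[
t_i-t_{i-1}\ge\varphi(n_i,k')-\varphi(n_{i-1},k')>h .
\]
Traveler $i$ is then a leader on all nearby days, so $\dot t_i=\dot\tau_i\le F(-g_i(t_i))$. In the limit, $\partial_k\tau=\partial_kt\le F(-g)$. This proves \eqref{eq:pde} in the remaining case. \qed

\end{document}
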